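# Accelerating Distributed Primal-Dual SGD with a Static Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a fixed coordinatewise nonlinearity replace momentum in distributed nonconvex optimization? Zhang and Bailey proposed the powerball map for this purpose. We show that their convergence theorem is false, but that the answer is yes. We apply a Lipschitz sawtooth map to the communicated variable, so that disagreement is dissipated by shocks. On tori and other abelian Cayley graphs of bounded degree, the network term of primal-dual SGD becomes $\tilde{\mathcal O}(1/(\sqrt\rho\,T))$, where $\rho$ is the spectral gap. The linear recursion needs $\Omega(1/(\rho T))$ on tori. On a ring of $n$ agents with sub-Gaussian noise, the full rate is $\mathcal O(1/\sqrt{nT})+\tilde{\mathcal O}(n/T)$, with one sample and one message per agent and iteration. The same map gives a continuous, order-preserving averaging rule that attains Chebyshev acceleration, up to logarithms, without memory or a clock.

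## I. Introduction

In distributed stochastic gradient descent (SGD), $n$ agents that communicate only with their neighbors solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i}f_i(x),\tag{1}$$

where the smooth, possibly nonconvex cost $f_i$ is private to agent $i$. On a poorly connected network, progress is limited by how fast disagreement dies out. The usual remedies require extra state variables or inner loops.

Zhang and Bailey [1] proposed a cheaper remedy. They kept the primal-dual recursion of [2] and inserted one static nonlinearity, the powerball map $\operatorname{sgn}(z)|z|^\gamma$ of [3]. They applied it to the local gradients, where it causes a bias. We show that a different map, applied to the messages, gives a quadratic acceleration.

### A. Literature Review

Let $\rho$ be the spectral gap of a bounded-degree network. For zero-respecting methods with bounded-variance gradients, the optimal rate for (1) is $1/\sqrt{nT}+1/(\sqrt\rho\,T)$ up to logarithms [4], [5]. These works attain it with gradient accumulation and inner loops of accelerated gossip.

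The *transient time* is the number of iterations after which the first term dominates. Its optimal order is $n/\rho$, which is $n^3$ on a ring. Among single-loop methods, exact diffusion achieves $n^3/\rho^2$ [6]. Momentum tracking with loopless Chebyshev acceleration achieves $n^{5/3}/\rho$ [7]. On a ring these are $n^7$ and $n^{11/3}$.

Averaging alone can be accelerated by enlarging the state [8], [9]. Without extra state there are three well-known barriers.

- Every doubly stochastic Markov chain on a ring has mixing time $\Omega(n^2)$ [10].
- Differentiable nonlinear updates on a path need $\Omega(n^2\log(1/\varepsilon))$ steps if the guarantee holds at all scales. Olshevsky and Tsitsiklis [11] proved this and suggested that extra memory is essential.
- Under white noise, spatially invariant linear relative feedback on a ring leaves a variance of order $n$ per agent [12], [13].

Nonlinear gossip was studied for optimization in [14], [15]. The finite-time consensus result in [14] is for continuous time. The closest precedent we know for our mechanism is the one-directional token balancing rule for rings in [16].

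Our communication step is a monotone scheme for a scalar conservation law. Decay through shocks goes back to Lax [17], and the discrete entropy inequality is from [18]. The proofs also borrow the ideas of backward characteristics [19], of a corrected energy from hypocoercivity [20], and of controlling noise on regions bounded by paths [21]. The noisy ring is related to the sandpile model of [22].

### B. Contributions

1) We give a primal-dual SGD method whose only acceleration device is a static coordinatewise map. It has linear speedup and network term $\tilde{\mathcal O}(1/(\sqrt\rho\,T))$, with no similarity assumption on the costs. On a ring its transient time is $\tilde{\mathcal O}(n^3)$.

2) We obtain a continuous, order-preserving, memoryless rule, identical at all agents, that averages in $\tilde{\mathcal O}(\rho^{-1/2})$ steps. To our knowledge, no such rule was known. On a noisy ring it keeps the disagreement polylogarithmic. It avoids the bound of [11] because it uses cycles and is built for a prescribed accuracy.

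3) We show that Theorem 1 of [1] fails for every $\gamma\in[1/2,1)$, and that no tuning accelerates its recursion when $\gamma=1$.

The results have three limits. Our noise assumption is stronger than those in [1], [4]–[7]. On tori of dimension at least two, our transient time $\tilde{\mathcal O}(n^3/\rho)$ is not optimal. On arbitrary graphs we obtain only the rate of the ring.

### C. Outline

Section II sets up the problem. Section III gives the algorithm and the main theorem. Section IV compares it with existing recursions, and Section V concludes. The lemmas are proved in the appendices.

**Notations:** Bold letters denote arrays $\boldsymbol y=(y_i)$ indexed by agents. We write $\bar y=\frac1n\sum_i y_i$ and $\tilde y_i=y_i-\bar y$. Inner products of arrays are averaged: $\langle\boldsymbol y,\boldsymbol z\rangle=\frac1n\sum_i y_i^\top z_i$ and $\|\boldsymbol y\|^2=\langle\boldsymbol y,\boldsymbol y\rangle$. For a sequence, $\|y\|_{[t]}^2=\sum_{0\le k<t}\|y_k\|^2$. Scalar functions act entrywise. The constants $C,C_0,C_1$ depend only on the number $d$ of generators defined below, and $C$ may change from line to line.

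## II. Preliminaries

### A. Graph Theory

The agents are the elements of an abelian group of order $n\ge3$ with generators $e_1,\dots,e_d$. In its Cayley graph, $i$ is adjacent to $i\pm e_s$. Put

$$(\partial_s\boldsymbol y)_i=y_{i+e_s}-y_i,\qquad L=\sum_{s=1}^d\partial_s^*\partial_s.$$

Let $\rho$ be the smallest positive eigenvalue of the Laplacian $L$. Evaluating $L$ on characters gives $n^{-2}\le\rho\le4d$. The torus $\mathbb Z_N^d$ has $\rho=4\sin^2(\pi/N)$. The *ring* is $\mathbb Z_n$ with $d=1$ and $e_1=1$.

### B. Smooth Function

A differentiable function is $L_f$-smooth if its gradient is $L_f$-Lipschitz in the Euclidean norm.

### C. Sawtooth Term

For a resolution $a>0$ and an integer $m\ge1$, define

$$\varphi_s(z)=\frac1{2d}\Big(z+\frac1m\sum_{\substack{1\le j\le m\\ j\equiv s\ (\mathrm{mod}\ d)}}\operatorname{dist}(z,2^ja\mathbb Z)\Big).\tag{2}$$

For $d=1$ the sum is a rescaled partial sum of the Takagi function. Set

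$$\Phi(\boldsymbol x)_i=\sum_{s=1}^d\big(\varphi_s(x_i)-\varphi_s(x_{i+e_s})\big),\qquad F(\boldsymbol x)=\boldsymbol x-\Phi(\boldsymbol x).$$

The slopes of $\varphi_s$ lie in $[0,1/d]$, so $F$ is order-preserving. It also fixes constant arrays and preserves the mean. Hence it does not increase $\max_i|\tilde x_i|$ for scalar arrays.

Informally, values at height $z$ travel in direction $-e_s$ at speed $\varphi_s'(z)$. This speed varies on $m$ different scales, so profiles of very different amplitudes all steepen into shocks.

### D. Assumptions

**Assumption 1.** The network is a Cayley graph as in Section II-A.

**Assumption 2.** Each $f_i$ is $L_f$-smooth.

**Assumption 3.** At the common initial point $x_0$, we have $f(x_0)-\inf f\le\Delta$ with $\Delta>0$, and $\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2\le\zeta^2$.

**Assumption 4.** Agent $i$ observes $g_{i,k}=\nabla f_i(x_{i,k})+\xi_{i,k}$. Conditionally on the past, the $\xi_{i,k}$ are independent across agents, and coordinate $l$ satisfies $\mathbb E e^{\lambda\xi_{i,k,l}}\le e^{\lambda^2\sigma_l^2/2}$ for all real $\lambda$. We put $\sigma^2=\sum_l\sigma_l^2$.

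## III. Proposed Algorithm

### A. Algorithm Description

We replace the Laplacian in the recursion of [1], [2] by $\Phi$ and leave the gradients unchanged.

> **Algorithm 1 (sawtooth primal-dual SGD).** Start from $x_{i,0}=x_0$ and $v_{i,0}=0$. At iteration $k$, each agent $i$ receives $x_{i+e_s,k}$ for $s=1,\dots,d$, samples $g_{i,k}$, and updates its entries of
>
> $$\boldsymbol x_{k+1}=\boldsymbol x_k-\Phi(\boldsymbol x_k)-\boldsymbol v_k-\eta\boldsymbol g_k,\qquad \boldsymbol v_{k+1}=\boldsymbol v_k+\beta\,\Phi(\boldsymbol x_k).\tag{3}$$

All parameters are constant, and only the primal variable is sent.

### B. Convergence Analysis

We measure stationarity and consensus together by

$$\mathcal E_T=\frac1T\sum_{k=0}^{T-1}\Big(\|\nabla f(\bar x_k)\|^2+L_f^2\|\tilde{\boldsymbol x}_k\|^2\Big).$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\delta\in(0,1/2]$, and let $m\ge C_0\ln(npT/\delta)$ be an integer. Take*

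$$(\Lambda,H)=\big(C_1m^{7/2}\rho^{-1/2},\ \sqrt{m\Lambda}\big)\ \text{in general},\qquad(\Lambda,H)=\big(C_1m^3n,\ m^{7/2}\big)\ \text{on the ring}.$$

*Assume $T\ge\Lambda$, put $S^2=L_f\Delta+\sigma^2+\zeta^2$, and choose*

$$\beta=\frac1{10\Lambda},\quad \eta=\min\Big\{\frac1{20\Lambda L_f},\Big(\frac{n\Delta}{L_f\sigma^2T}\Big)^{\frac12},\Big(\frac{\Delta}{L_f^2H^2\sigma^2T}\Big)^{\frac13}\Big\},\quad a=\frac{\eta S}{m\sqrt{pT}}.$$

*Then, with probability at least $1-\delta$,*

$$\mathcal E_T\le C\Big[\sigma\sqrt{\frac{L_f\Delta}{nT}}+\Big(\frac{H\sigma L_f\Delta}{T}\Big)^{\frac23}+\frac{\Lambda(L_f\Delta+\zeta^2)}T+\frac{m\sigma^2}{nT}\Big].\tag{4}$$

*In particular, on the ring,*

$$\mathcal E_T\le C\Big[\sigma\sqrt{\frac{L_f\Delta}{nT}}+\frac{m^7n(L_f\Delta+\zeta^2)}T+\frac{m\sigma^2}{nT}\Big].\tag{5}$$

The proof uses three lemmas. The first two concern scalar arrays and will be applied to each coordinate.

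**Lemma 1.** *Let $m\ge\max\{d,\ln n\}$. There are a number $\tau\in[1,Cm^{7/2}\rho^{-1/2}]$ and a smooth function $V:\mathbb R^n\to\mathbb R$ such that*

$$\tfrac14\|\tilde{\boldsymbol x}\|^2\le V(\boldsymbol x)\le\|\tilde{\boldsymbol x}\|^2,\qquad\|\nabla V(\boldsymbol x)\|\le2\|\tilde{\boldsymbol x}\|,$$

$$V(\boldsymbol x+\boldsymbol w)\le V(\boldsymbol x)+\langle\nabla V(\boldsymbol x),\boldsymbol w\rangle+\|\boldsymbol w\|^2,$$

*where the gradient is taken for the averaged inner product. Whenever $\max_i|\tilde x_i|\le2^ma$,*

$$V(F(\boldsymbol x))\le V(\boldsymbol x)-\big(\|\tilde{\boldsymbol x}\|^2-Cm^2a^2\big)/\tau.\tag{6}$$

On the ring we can also exploit cancellation in the noise. Extend arrays periodically to $i\in\mathbb Z$. For $1\le\ell\le n$, an *$\ell$-strip* is a set

$$\{(i,k):k\in J,\ i_k^-<i\le i_k^+\},$$

where $J$ consists of at most $\ell$ consecutive times, $0\le i_k^+-i_k^-\le\ell$, and $i_k^\pm-i_{k+1}^\pm\in\{0,1\}$. Let $\|\boldsymbol w\|_*$ be the largest value of $\ell^{-1}|\sum w_{i,k}|$ over all $\ell$ and all $\ell$-strips in the time range considered. An $\ell$-strip has at most $\ell^2$ points, all distinct modulo $n$. Hence

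$$\|\boldsymbol w\|_*\le\Big(\sum_k\sum_{i\in\mathbb Z_n}w_{i,k}^2\Big)^{1/2}.\tag{7}$$

**Lemma 2.** *On the ring, let $\boldsymbol x_{k+1}=F(\boldsymbol x_k)+\boldsymbol w_k$. Put $D_k=\max_i|\tilde x_{i,k}|$, $h=\lceil\log_2n\rceil$, $A=20h$ and $\tau_0=9mAn$.*

*(i) Let $r\in\{a,2a,\dots,2^{m-1}a\}$. If $D_k\le2Ar$ for $t\le k<t+n$, and $\|\boldsymbol w\|_*\le r/(72m)$ on $[t,t+\tau_0)$, then $D_{t+\tau_0}\le Ar$.*

*(ii) Let $D_0=0$ and $\boldsymbol w=\boldsymbol w'+\boldsymbol w''$ with $\|\boldsymbol w''\|_*\le\nu$. Put $E_k=n\sum_{0\le j<k}4^{-(k-j)/\tau_0}\|\boldsymbol w_j'\|^2$. If $72m(\nu+2\sqrt{E_j})\le2^{m-1}a$ for all $j\le k$, then*

$$D_k\le A\max\big\{a,\ 144m(\nu+2\sqrt{E_k})\big\}.$$

For the last lemma, set $\boldsymbol\xi_k=0$ for $k<0$, and define

$$\pi_j=\beta(1-\beta)^{j-1},\qquad\boldsymbol z_k=\sum_{j\ge1}\pi_j\tilde{\boldsymbol\xi}_{k-j},\qquad\iota=\ln(npT/\delta).$$

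**Lemma 3.** *Under Assumption 4, each of the following holds on $[0,T)$ with probability at least $1-\delta/4$.*

*(i) We have $\|\boldsymbol\xi\|_{[T]}^2\le C\iota\sigma^2T$ and $\|\boldsymbol z\|_{[T]}^2\le C\iota\beta\sigma^2T$. Every time interval $J$ satisfies $\|\sum_{k\in J}\bar\xi_k\|^2\le C\iota\sigma^2|J|/n$. On the ring, each coordinate $l$ of $\boldsymbol\xi$ has $\|\cdot\|_*$-norm at most $Ch\sqrt\iota\,\sigma_l$.*

*(ii) $\|\bar\xi\|_{[T]}^2\le C\sigma^2(T+\iota)/n$.*

*(iii) For a given predictable sequence $\boldsymbol y_k$, a given $\vartheta>0$, and all $t\le T$,*

$$-\sum_{k<t}\langle\boldsymbol y_k,\boldsymbol\xi_k\rangle\le\vartheta\|\boldsymbol y\|_{[t]}^2+\frac{C\iota\sigma^2}{n\vartheta}.$$

**Proof of Theorem 1.** We work on the events of Lemma 3, using part (iii) twice. Write $X_k=\|\tilde{\boldsymbol x}_k\|$ and $G_k=\|\nabla f(\bar x_k)\|$. The constant $C_0$ is chosen last, so that each of the finitely many polynomials in $n,p,T,m$ that occur below is at most $2^{m/4}$.

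*Step 1: eliminating the dual variable.* We have $\bar v_k=0$ and $\boldsymbol x_{k+1}=F(\boldsymbol x_k)+\boldsymbol w_k$, where $\boldsymbol w_k=-\boldsymbol v_k-\eta\boldsymbol g_k$. Define

$$\epsilon_{i,k}=\nabla f_i(x_{i,k})-\nabla f_i(\bar x_k),\qquad b_{i,k}=\nabla f_i(\bar x_k)-\nabla f(\bar x_k),$$

with $\boldsymbol x_k=\boldsymbol x_0$ for $k<0$. Then $\|\boldsymbol\epsilon_k\|\le L_fX_k$ and $\|\boldsymbol b_k-\boldsymbol b_j\|\le L_f\|\bar x_k-\bar x_j\|$.

The nonlinearity cancels in $\boldsymbol u_k=\boldsymbol v_k+\beta\tilde{\boldsymbol x}_k$. Indeed, (3) gives

$$\boldsymbol u_{k+1}=(1-\beta)\boldsymbol u_k+\beta(\beta\tilde{\boldsymbol x}_k-\eta\tilde{\boldsymbol g}_k),\qquad\boldsymbol u_0=0.$$

Solving this recursion yields $\boldsymbol w_k=\boldsymbol w_k'+\eta(\boldsymbol z_k-\boldsymbol\xi_k)$, where

$$\begin{aligned}\boldsymbol w_k'={}&\beta\tilde{\boldsymbol x}_k-\eta\boldsymbol\epsilon_k-\eta\nabla f(\bar x_k)-\eta(1-\beta)^k\boldsymbol b_0\\&-\sum_{j\ge1}\pi_j\big[\beta\tilde{\boldsymbol x}_{k-j}-\eta\tilde{\boldsymbol\epsilon}_{k-j}+\eta(\boldsymbol b_k-\boldsymbol b_{k-j})\big].\end{aligned}$$

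The mean obeys

$$\bar x_{k+1}=\bar x_k-\eta\big(\nabla f(\bar x_k)+\bar\epsilon_k+\bar\xi_k\big).\tag{8}$$

By Minkowski's inequality and Lemma 3(i), for $t\le T$,

$$\Big(\sum_{k<t}\|\bar x_k-\bar x_{k-j}\|^2\Big)^{1/2}\le\eta j\big(\|G\|_{[t]}+L_f\|X\|_{[t]}\big)+C\eta\sigma\sqrt{mjT/n}.$$

Now use $\sum\pi_j=1$, $\sum j\pi_j=1/\beta$, $\sum\sqrt j\,\pi_j\le\beta^{-1/2}$ and $\eta L_f\le\beta$. We get

$$\|\boldsymbol w'\|_{[t]}\le5\beta\|X\|_{[t]}+2\eta\|G\|_{[t]}+C\eta\sigma\sqrt{m\beta T/n}+\eta\zeta/\sqrt\beta.\tag{9}$$

*Step 2: the response of the network.* Fix $1\le t\le T$ and assume for now that

$$\|\boldsymbol w'\|_{[t-1]}\le2^{m/2}a.\tag{10}$$

We claim that, if $C_1$ is large enough,

$$\|X\|_{[t]}\le\Lambda\|\boldsymbol w'\|_{[t]}+C\eta\big(S+H\sigma\sqrt T\big).\tag{11}$$

Consider the general case first. For $k<t$, every scalar entry of $\tilde{\boldsymbol x}_k$ has absolute value at most $2\sqrt{nT}\|\boldsymbol w\|_{[t-1]}$. This is at most $2^ma$ by (10), Lemma 3(i), and $\eta\sigma\le am\sqrt{pT}$. Thus Lemma 1 applies.

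Sum its inequalities over coordinates and over $k<t$. Use Lemma 3(iii) with $\boldsymbol y_k=\nabla V(F(\boldsymbol x_k))$, taken coordinatewise, and $\vartheta=1/(16\eta\tau)$. Here $\|\boldsymbol y_k\|\le2X_k$, because $F$ does not increase $\|\tilde{\boldsymbol x}\|$ by (16) below. Since $V\ge0$ and $V$ vanishes initially,

$$\frac{3\|X\|_{[t]}^2}{4\tau}\le\frac{C\eta^2S^2}\tau+2\|X\|_{[t]}\|\boldsymbol w'+\eta\boldsymbol z\|_{[t]}+C\tau m\eta^2\sigma^2+\|\boldsymbol w\|_{[t]}^2.$$

Young's inequality and Lemma 3(i) give

$$\|X\|_{[t]}^2\le C\tau^2\|\boldsymbol w'\|_{[t]}^2+C\eta^2S^2+Cm\eta^2\sigma^2\big(\tau^2\beta T+\tau^2+\tau T\big).$$

This implies (11), since $C\tau\le\Lambda\le T$ and $\beta\tau\le1$.

On the ring, $\|\cdot\|_*$ is a seminorm that does not increase under spatial shifts or time delays. The mean $\bar\xi$ is an average of spatial shifts of $\boldsymbol\xi$, and $\boldsymbol z$ is an average of delays of $\tilde{\boldsymbol\xi}$. So coordinate $l$ of $\boldsymbol w''=\eta(\boldsymbol z-\boldsymbol\xi)$ has $\|\cdot\|_*$-norm at most $\nu=Cm^{3/2}\eta\sigma_l$.

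By (10), Lemma 2(ii) applies to every coordinate for $k<t$. Square its conclusion and sum over $k$ and $l$, using $\sum_{j\ge1}4^{-j/\tau_0}\le\tau_0$. This gives

$$\|X\|_{[t]}\le CAm\sqrt{n\tau_0}\,\|\boldsymbol w'\|_{[t]}+CA\sqrt T\big(a\sqrt p+m^{5/2}\eta\sigma\big).$$

Since $A\le20m$, (11) follows.

*Step 3: descent.* Insert (9) into (11). We have $5\beta\Lambda=1/2$, and $\sqrt{m\Lambda/n}\le CH$ in both cases. Therefore

$$\|X\|_{[t]}\le4\Lambda\eta\|G\|_{[t]}+R,\qquad R=C\eta\big(S+H\sigma\sqrt T+\Lambda^{3/2}\zeta\big).\tag{12}$$

Smoothness and (8) give

$$\begin{aligned}f(\bar x_{k+1})\le{}&f(\bar x_k)-\tfrac34\eta G_k^2+\eta L_f^2X_k^2-\eta\nabla f(\bar x_k)^\top\bar\xi_k\\&+\tfrac32L_f\eta^2\big(G_k^2+L_f^2X_k^2+\|\bar\xi_k\|^2\big).\end{aligned}$$

Sum over $k<t$. Use $\frac32L_f\eta\le\frac18$, Lemma 3(ii), and Lemma 3(iii) with $y_{i,k}=\nabla f(\bar x_k)$ and $\vartheta=1/4$. Then

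$$\|G\|_{[t]}^2\le3L_f^2\|X\|_{[t]}^2+CW,\qquad W=\frac\Delta\eta+\frac{\eta L_f\sigma^2T}n+\frac{m\sigma^2}n.$$

Because $4\Lambda\eta L_f\le1/5$, combining this with (12) yields

$$\|G\|_{[t]}^2+L_f^2\|X\|_{[t]}^2\le C\big(W+L_f^2R^2\big).\tag{13}$$

*Step 4: closing the induction.* By the choice of $\eta$, both $W/S^2$ and $R/(\eta S)$ are bounded by polynomials in $n,T,m$. Hence (9), (12) and (13) bound $\|\boldsymbol w'\|_{[t]}/a$ by a polynomial in $n,p,T,m$. So (10) holds with $t+1$ in place of $t$. It is trivial for $t=1$, and therefore (13) holds for $t=T$.

Dividing by $T$ gives

$$\mathcal E_T\le C\Big[\frac\Delta{\eta T}+\frac{\eta L_f\sigma^2}n+\eta^2L_f^2H^2\sigma^2+\frac{\Lambda(L_f\Delta+\zeta^2)}T+\frac{m\sigma^2}{nT}\Big].$$

Substituting $\eta$ proves (4). Finally, (5) follows from

$$\Big(\frac{H\sigma L_f\Delta}T\Big)^{2/3}=\Big(\sigma\sqrt{\frac{L_f\Delta}{nT}}\Big)^{2/3}\Big(\frac{H^2nL_f\Delta}T\Big)^{1/3}$$

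and the weighted arithmetic–geometric mean inequality. ∎

**Corollary 1.** *On every connected undirected graph, the rate (5) is attained with constants independent of the graph. Each agent stores one pair $(x,v)$ per incident edge of a spanning tree, and $\mathcal E_T$ is computed over these copies.*

**Proof.** A closed walk around the tree defines a ring with $2n-2$ positions. Each agent places its cost at one of its positions and the zero cost at the others. The ring objective is $\frac n{2n-2}f$. Its initial squared heterogeneity is at most $\zeta^2+\|\nabla f(x_0)\|^2\le\zeta^2+2L_f\Delta$. Apply Theorem 1. ∎

## IV. Comparisons

The comparisons below are analytical. We have not optimized constants or run experiments.

### A. The Powerball and Linear Recursions

After rescaling the dual variable, the method of [1] is

$$\boldsymbol x_{k+1}=\boldsymbol x_k-\alpha_1L\boldsymbol x_k-\boldsymbol v_k-\eta\operatorname{sgn}(\boldsymbol g_k)|\boldsymbol g_k|^\gamma,\qquad\boldsymbol v_{k+1}=\boldsymbol v_k+\alpha_2L\boldsymbol x_k,\tag{14}$$

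with $\alpha_1,\alpha_2,\eta>0$ and $\boldsymbol v_0=0$. For $\eta=\sqrt{n/T}$ and suitable $\alpha_1,\alpha_2$, Theorem 1 of [1] implies $\mathbb E\mathcal E_T\to0$ and $\mathbb Ef(\bar x_T)=\mathcal O(1)$.

**Proposition 1.** *Consider exact gradients.*

*(i) For every $\gamma\in[1/2,1)$, that assertion is false.*

*(ii) Let $\gamma=1$ on $\mathbb Z_N^d$, with $N\ge4$ even. If $\eta L_f>60/N^2$, then (14) is unbounded on some instance with $L_f$-smooth quadratic costs and strongly convex $f$. Otherwise, for every $T$, some instance with identical costs has*

$$\mathcal E_T\ge L_f\Delta\min\{1/2,\ N^2/(240T)\}.$$

**Proof.** (i) Take three agents with $f_i(x)=\frac12(x-c_i)^2$ and $c=(2,-1,-1)$. If $\mathcal E_T\to0$, the time average of each $x_{i,k}^2$ tends to zero. The powerball map is Hölder continuous, so the time average of the mean transformed gradient tends to $(2-2^\gamma)/3>0$. Thus

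$$\bar x_T-\bar x_0=-\sqrt{3T}\big((2-2^\gamma)/3+o(1)\big),$$

and $f(\bar x_T)\to\infty$.

(ii) Suppose $L\boldsymbol y=\lambda\boldsymbol y$ and $\nabla f_i(cy_i)=(\kappa c+1)y_i$ for all real $c$. Starting from zero, $\boldsymbol x_k=c_k\boldsymbol y$, where $c_0=0$, $c_1=-\eta$, and $c_k$ obeys the recurrence with characteristic polynomial

$$P(z)=(z-1)^2+(\alpha_1\lambda+\eta\kappa)(z-1)+\alpha_2\lambda.$$

The sequence is unbounded if $P$ has a root outside the closed unit disc.

If $\alpha_1-\alpha_2>1/2$, take $y_i=(-1)^{i_1}$ and $f_i(x)=\frac{L_f}2x^2+y_ix$. Then $\lambda=4$, $\kappa=L_f$ and $P(-1)<0$, so there is such a root.

If $\alpha_1-\alpha_2\le1/2$, take $y_i=(\cos\frac{2\pi i_1}N,\sin\frac{2\pi i_1}N)$ and

$$f_i(x)=\tfrac{L_f}2\|x\|^2-\tfrac{2L_f}3(y_i^\top x)^2+y_i^\top x.$$

Then $f(x)=\frac{L_f}6\|x\|^2$, $\lambda\le4\pi^2/N^2$ and $\kappa=-L_f/3$. The product of the roots is at least $1-2\pi^2/N^2+\eta L_f/3$. This exceeds one when $\eta L_f>60/N^2$.

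Finally, let $\eta L_f\le60/N^2$. Take all costs equal to $\kappa x^2/2$, with $\kappa=\min\{L_f,1/(2\eta T)\}$ and initial gap $\Delta$. For $k<T$, the squared gradient is $2\kappa\Delta(1-\eta\kappa)^{2k}\ge\kappa\Delta/2$. ∎

With exact gradients on these tori, Algorithm 1 therefore improves $N^2/T$ to $\tilde{\mathcal O}(N/T)$.

### B. Memoryless Averaging

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$. For suitable $m$ and $a$, the following hold.*

*(i) From any $\boldsymbol x_0\in[0,1]^n$, the iteration $\boldsymbol x_{k+1}=F(\boldsymbol x_k)$ reaches and keeps $\max_i|x_{i,k}-\bar x_0|\le\varepsilon$ within $C\rho^{-1/2}\ln^{9/2}(n/\varepsilon)$ steps. On the ring, $Cn\ln n\,\ln^2(1/\varepsilon)$ steps suffice.*

*(ii) On the ring, let $\boldsymbol x_{k+1}=F(\boldsymbol x_k)+\boldsymbol\xi_k$ start at consensus, with independent standard Gaussian noise. With probability at least $1-\delta$,*

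$$\max_{k\le T}\max_i|\tilde x_{i,k}|\le C\ln^2n\,\sqrt{\ln(nT/\delta)}.$$

**Proof.** (i) Take $m=\lceil C\ln(n/\varepsilon)\rceil$ and $a=2^{-m}$. Lemma 1 gives $\|\tilde{\boldsymbol x}_k\|^2\le4e^{-k/\tau}+Cm^24^{-m}$. This is at most $\varepsilon^2/n$ for $k\ge m\tau$. On the ring, take $m=\lceil\log_2(1/\varepsilon)\rceil$ and $a=\varepsilon/A$. Apply Lemma 2(i) successively with $r=2^{m-1}a,\dots,a$.

(ii) Let $\nu$ be the strip bound of Lemma 3(i). Apply Lemma 2(ii) with $m=1$, $a=72\nu$ and $\boldsymbol w'=0$. ∎

Orientation alone does not explain these bounds. Consider any linear rule on $\mathbb Z_N^d$ in which all agents use the same convex combination of their own and their neighbors' values. The character $e^{2\pi\mathrm i\,i_1/N}$ has an eigenvalue with real part at least $\cos(2\pi/N)$. Averaging therefore takes $\Omega(N^2)$ steps. On the noisy ring, the same mode gives $\mathbb E\|\tilde{\boldsymbol x}_k\|^2=\Omega(n)$ for $k\ge n^2$.

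## V. Conclusion

A static coordinatewise nonlinearity on the messages can replace momentum in distributed nonconvex optimization. On abelian Cayley graphs of bounded degree it gives square-root dependence on the spectral gap. On rings it also reduces the transient time to $\tilde{\mathcal O}(n^3)$. We leave open the optimal noise term on higher-dimensional tori, and which other graphs admit such a rule with one primal variable per agent.

## Appendix A. Proof of Lemma 1

**(i) Inverting the divergence.** Let $K_s=\partial_sL^+=\int_0^\infty\partial_se^{-tL}\,dt$, where $L^+$ is the pseudoinverse. Characters diagonalize all these operators. It follows that

$$\sum_s\partial_s^*K_s\boldsymbol y=\tilde{\boldsymbol y},\qquad\|\partial_{s'}^*K_s\|\le1,\qquad\|K_s\partial_{s'}\|\le1.\tag{15}$$

The operator $e^{-tL}$ is a product of commuting Markov operators $e^{-t\partial_s^*\partial_s}$. Each is induced by a continuous-time simple random walk on $\mathbb Z$, whose law is unimodal with maximum at most $Ct^{-1/2}$. The convolution kernel of $\partial_se^{-tL}$ therefore has $\ell^1$-norm at most $Ct^{-1/2}$. By Cauchy–Schwarz, this norm is also at most $2\sqrt n\,e^{-\rho t}$.

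Split the integral at $t=3\rho^{-1}\ln n$. This shows that $K_s$ has norm at most $B=C\sqrt{m/\rho}$ on each of $\ell^1$, $\ell^2$ and $\ell^\infty$.

**(ii) Entropy production.** For a function $\theta$, choose fluxes $\Theta_s$ with $\Theta_s'=\theta'\varphi_s'$. Define the array $\boldsymbol\mu^\theta$ by

$$\theta(F(\boldsymbol x))=\theta(\boldsymbol x)+\sum_s\partial_s\Theta_s(\boldsymbol x)-\boldsymbol\mu^\theta.$$

It is linear in $\theta$ and vanishes for affine $\theta$. For $\theta(z)=(z-b)_+$, it equals $F(\max\{\boldsymbol x,b\})-\max\{F(\boldsymbol x),b\}$, which is nonnegative because $F$ preserves order. Integrating in $b$ gives $\boldsymbol\mu^\theta\ge0$ for every smooth convex $\theta$.

Write $\boldsymbol\mu$ for the case $\theta(z)=z^2/2$, and put $\boldsymbol x'=F(\boldsymbol x)$. Then

$$|\mu_i^\theta|\le\|\theta''\|_\infty\,\mu_i,\qquad\bar\mu=\tfrac12\big(\|\tilde{\boldsymbol x}\|^2-\|\tilde{\boldsymbol x}'\|^2\big)\ge0.\tag{16}$$

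**(iii) The corrector.** Fix a smooth odd function $U$ with $0\le U'\le1$. Require $U'=1$ on $\frac12\le|z|\le2$, and $U'=0$ outside $\frac14\le|z|\le4$. Let $c=\bar x=\bar x'$. The number $M\ge1$ will be chosen below.

Let $r$ range over $2^tMa$ for integers $d\le t\le m$. For each $r$ and $s$, let $j\in(t-d,t]$ satisfy $j\equiv s\pmod d$, and put $\omega=2\pi/(2^ja)$. Then $M\le\omega r\le CM$. Define

$$u_r(z)=rU\Big(\frac{z-c}r\Big),\qquad\theta_{r,s}(z)=-\frac{u_r'(z)\cos\omega z}\omega,\qquad Q(\boldsymbol x)=\sum_{r,s}\big\langle\theta_{r,s}(\boldsymbol x),K_su_r(\boldsymbol x)\big\rangle.$$

These functions satisfy

$$|u_r|\le4r,\qquad|u_r''|\le C/r,\qquad|\theta_{r,s}|\le r/M,\qquad|\theta_{r,s}''|\le CM/r.$$

Normalize all fluxes to vanish at $c$. Then $u_r$, $\theta_{r,s}$ and their fluxes vanish on $|z-c|\le r/4$. The fluxes of $u_r$ are bounded by $4r$.

We next compute the average of $\sin(\omega z)\varphi_{s'}'(z)$ between consecutive multiples of $2^ja$. The linear part and the coarser sawteeth have constant slope there, so they contribute zero. The finer sawteeth also contribute zero, since a shift by $2^{j-1}a$ preserves them and reverses the sine. Sawtooth $j$ has slope $\operatorname{sgn}\sin\omega z$ and occurs only in $\varphi_s$. The average is therefore $\kappa\mathbf 1_{s=s'}$, where $\kappa=1/(\pi dm)$.

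Consequently $\sin(\omega z)\varphi_{s'}'(z)-\kappa\mathbf 1_{s=s'}$ has a primitive bounded by $C/\omega$. Also $\theta_{r,s}'=u_r'\sin\omega z-\omega^{-1}u_r''\cos\omega z$ and $\int|u_r''|\le C$. Integration by parts shows that the flux of $\theta_{r,s}$ in direction $s'$ satisfies

$$\big|\Theta_{r,s,s'}(z)-\kappa\mathbf 1_{s=s'}u_r(z)\big|\le\frac{Cr}M\,\mathbf 1_{|z-c|>r/4}.\tag{17}$$

**(iv) The increment of $Q$.** Let $P_r$ and $P_r'$ be the fractions of entries of $\boldsymbol x$ and $\boldsymbol x'$ farther than $r/4$ from $c$. Summing geometric series and using (16) gives $\sum_rr^2(P_r+P_r')\le C\|\tilde{\boldsymbol x}\|^2$.

Scale $r$ contributes two terms to $Q(\boldsymbol x')-Q(\boldsymbol x)$. By (15)–(17), they satisfy

$$\sum_s\big\langle\theta_{r,s}(\boldsymbol x')-\theta_{r,s}(\boldsymbol x),K_su_r(\boldsymbol x)\big\rangle\ge\kappa\operatorname{Var}u_r(\boldsymbol x)-\frac{Cr^2P_r}M-CMB\bar\mu,$$

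$$\sum_s\big|\big\langle\theta_{r,s}(\boldsymbol x'),K_s\big(u_r(\boldsymbol x')-u_r(\boldsymbol x)\big)\big\rangle\big|\le\frac{Cr^2\sqrt{P_rP_r'}}M+\frac{CB\bar\mu}M.$$

Flux terms are estimated here in $\ell^2$, and entropy production by $\ell^1$–$\ell^\infty$ duality. The variance is $\operatorname{Var}\boldsymbol y=\|\tilde{\boldsymbol y}\|^2=\frac1{2n^2}\sum_{i,i'}(y_i-y_{i'})^2$.

Let $r_0=2^dMa$. Consider a pair with $\max\{|\tilde x_i|,|\tilde x_{i'}|\}\ge r_0$. By the range hypothesis, this maximum lies in $[r,2r)$ for one of our scales $r$. For that scale,

$$|u_r(x_i)-u_r(x_{i'})|\ge\min\{|x_i-x_{i'}|,\ r/2\}\ge|x_i-x_{i'}|/8.$$

All other pairs differ by at most $2r_0$. Hence $\sum_r\operatorname{Var}u_r(\boldsymbol x)\ge(\|\tilde{\boldsymbol x}\|^2-2r_0^2)/64$.

Take $M$ to be a large constant multiple of $m$. Summing over at most $m$ scales gives

$$Q(\boldsymbol x')-Q(\boldsymbol x)\ge\frac\kappa{128}\big(\|\tilde{\boldsymbol x}\|^2-4r_0^2\big)-Cm^2B\bar\mu.\tag{18}$$

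**(v) The function $V$.** Differentiate $Q$ in a direction $\boldsymbol w$, including its dependence on $c=\bar x$. Put $q_i=|w_i|+|\bar w|$. The first derivatives of $u_r(x_i)$ and $\theta_{r,s}(x_i)$ are bounded by $Cq_i$. Their second derivatives are bounded by $Cq_i^2/r$ and $CMq_i^2/r$, respectively. The three norm bounds on $K_s$ give

$$|D^2Q(\boldsymbol x)[\boldsymbol w,\boldsymbol w]|\le Cm^2B\|\boldsymbol w\|^2.$$

Set $V=\frac12\|\tilde{\boldsymbol x}\|^2-\varepsilon_0Q$, where $\varepsilon_0$ is a sufficiently small constant multiple of $1/(m^2B)$. Then the Hessian of $\varepsilon_0Q$ has norm at most $1/2$. Since $Q$ vanishes near constant arrays, Taylor's formula gives the first three assertions. Finally, (16) and (18) give (6) with $\tau=128/(\varepsilon_0\kappa)\le Cm^3B$. ∎

## Appendix B. Proof of Lemma 2

Write $\varphi=\varphi_1$. Let $r=2^{j-1}a$ with $1\le j\le m$, and let $b\in2r\mathbb Z$. At the points $b,b+r,b+2r$, the sawteeth finer than $j$ vanish. The coarser ones are affine on $[b,b+2r]$. Therefore

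$$\varphi(b)+\varphi(b+2r)-2\varphi(b+r)=-r/m.\tag{19}$$

**Step 1: one spatial scale.** For $1\le\ell\le n$, define

$$M_k^b(q,q')=\sum_{q<i\le q'}(x_{i,k}-b),\qquad\Psi_k=\max\big\{M_k^b(q,q^0)+M_k^{b+2r}(q,q^1)\big\}.$$

The maximum is over all integers $q,q^0,q^1$ with $q\le q^0,q^1\le q+\ell$.

Suppose that at all times in $[t-\ell,t]$, every $\ell$ consecutive entries have average at most $b$. Suppose also that $\|\boldsymbol w\|_*\le r/(4m)$ on $[t-\ell,t)$. We claim that

$$\Psi_t\le\max\big\{5r\ell,\ \Psi_{t-\ell}-r\ell/(2m)\big\}.\tag{20}$$

Put $c=b+r$, and let $b'\in\{b,b+2r\}$ and $q<q'$. Let $\epsilon$ be the indicator of $x_{q+1,k}<c$, and $\epsilon'$ the indicator of $x_{q'+1,k}>b'$. Since $\varphi$ is nondecreasing and $1$-Lipschitz,

$$\varphi(x_{q'+1,k})\le\varphi(b')+\epsilon'(x_{q'+1,k}-b'),\qquad\varphi(x_{q+1,k})\ge\varphi(c)-\epsilon(c-x_{q+1,k}).$$

Summing the recursion over $(q,q']$ gives

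$$M_{k+1}^{b'}(q,q')\le M_k^{b'}(q+\epsilon,q'+\epsilon')+\big[\varphi(b')-\varphi(c)-\epsilon(b'-c)\big]+\sum_{q<i\le q'}w_{i,k}.\tag{21}$$

The bracket has absolute value at most $r$. The indicator $\epsilon$ does not depend on $b'$. So, for two intervals with the same left endpoint, the brackets at levels $b$ and $b+2r$ sum to $-r/m$ by (19).

Now suppose $\Psi_t>5r\ell$, and take a maximizer with summands $M^0,M^1$. Comparing the two choices of right endpoint gives $M^0\ge M^1\ge M^0-2r\ell$. Both summands therefore exceed $3r\ell/2$.

Trace both intervals backward for $\ell$ steps using (21). They keep a common left endpoint. As long as their lengths stay in $[1,\ell-1]$, they sweep out $\ell$-strips. Each summand then stays above

$$3r\ell/2-r\ell-r\ell/4>0.$$

An interval of length $0$ or $\ell$ has a nonpositive summand, and lengths change by at most one per step. By induction, the lengths stay in $[1,\ell-1]$ throughout.

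Adding (21) along both traces gives $\Psi_t\le\Psi_{t-\ell}-r\ell/m+2r\ell/(4m)$. This proves (20).

**Step 2: proof of (i).** Full rows over at most $n$ consecutive times form an $n$-strip. Hence, on $[t,t+\tau_0]$,

$$|\bar x_k-\bar x_t|\le9mA\cdot\frac r{72m}=\frac{Ar}8.$$

Let $b_0$ be the least multiple of $2r$ that is at least $\bar x_t+Ar/8$. Put

$$\ell_j=\lceil n/2^j\rceil,\qquad b_j=b_0+8rj,\qquad t_0=t+8mAn,\qquad t_{j+1}=t_j+10m\ell_{j+1}.$$

Then $\ell_h=1$ and $t_h\le t+8mAn+20mn\le t+\tau_0$. Let $\Psi^j$ be the potential of Step 1 for $(\ell_j,b_j)$. We show by induction on $j$ that

$$\Psi_k^j\le5r\ell_j\qquad\text{for }t_j\le k\le t+\tau_0.\tag{22}$$

For $j=0$, we have $\Psi_k^0\le2nD_k\le4Arn$ when $t\le k<t+n$. At least $8mA$ applications of (20) give (22).

Assume (22) for $j$, and let $k\ge t_j$. Taking $q^0=q^1$ shows that $M_k^{b_j+2r}\le\frac52r\ell_j\le5r\ell_{j+1}$ on every interval of length at most $\ell_j$. It follows that every $\ell_{j+1}$ consecutive entries have average at most $b_j+7r\le b_{j+1}$. It also follows that $\Psi_k^{j+1}\le10r\ell_{j+1}$. Now $10m$ applications of (20) give (22) for $j+1$.

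The last step of this induction shows that every entry at time $t+\tau_0$ is at most $b_h$. Thus

$$\max_i\tilde x_{i,t+\tau_0}\le Ar/4+2r+8rh\le Ar.$$

For the lower deviation, use $\varphi(-z)=\varphi(z)-z$. The array $y_{i,k}=-x_{-i-k,k}$ solves the same recursion with forcing $-w_{-i-k-1,k}$. This change of indices maps $\ell$-strips to $\ell$-strips. The upper bound for $\boldsymbol y$ completes the proof of (i).

**Step 3: proof of (ii).** Extend the solution to negative times by its constant initial value, with zero forcing. Let $r_k$ be the least number $2^ja$, $j\ge0$, that is at least $72m(\nu+2\sqrt{E_k})$. By hypothesis, $r_k\le2^{m-1}a$.

For $k-\tau_0\le j<k$ we have $E_j\le4E_k$, and hence $r_j\le2r_k$. By (7), $\|\boldsymbol w\|_*\le\nu+2\sqrt{E_k}\le r_k/(72m)$ on $[k-\tau_0,k)$. Part (i) and induction on $k$ give $D_k\le Ar_k$, which implies (ii). ∎

## Appendix C. Proof of Lemma 3

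Coordinates with $\sigma_l=0$ carry no noise and can be omitted.

**(i)** For deterministic coefficients, $\sum c_{i,k}\xi_{i,k,l}$ is sub-Gaussian with variance proxy $\sigma_l^2\sum c_{i,k}^2$. We apply this to:

- single entries of $\boldsymbol\xi$;
- entries of $\boldsymbol z$, for which $\sum c_{i,k}^2\le\beta$;
- sums of $\bar\xi$ over time intervals;
- on the ring, sums over space-time squares of side at most $n$.

There are at most $4(npT)^2$ such combinations. By a union bound, with probability at least $1-\delta/4$ each has absolute value at most $C\sigma_l(\iota\sum c_{i,k}^2)^{1/2}$. This gives the first three estimates.

For the last estimate, partition an $\ell$-strip into maximal dyadic squares of $\mathbb Z^2$. A maximal square of side $u\le\ell$ has a parent that meets both the strip and its complement. Within a time slab of height $2u$, each edge of the strip moves by at most $2u$. So there are $\mathcal O(1)$ such parents per slab, except in the first and last slabs, which contain $\mathcal O(\ell/u)$.

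Thus there are $\mathcal O(\ell/u)$ squares of side $u$, each contributing at most $C\sigma_lu\sqrt\iota$. Summing over at most $h+1$ side lengths proves the strip bound.

**(ii)** Conditionally on the past, $\mathbb E\exp(n\bar\xi_{k,l}^2/(4\sigma_l^2))\le\sqrt2$. Convexity, with weights $\sigma_l^2/\sigma^2$, gives $\mathbb E\exp(n\|\bar\xi_k\|^2/(4\sigma^2))\le\sqrt2$. Iterate over $k$ and apply Markov's inequality.

**(iii)** By Hölder's inequality, $y^\top\xi_{i,k}$ has conditional variance proxy $(\sum_l|y_l|\sigma_l)^2\le\sigma^2\|y\|^2$. By independence across agents,

$$\exp\Big(-\lambda\sum_{k<t}\langle\boldsymbol y_k,\boldsymbol\xi_k\rangle-\frac{\lambda^2\sigma^2}{2n}\|\boldsymbol y\|_{[t]}^2\Big)$$

is a nonnegative supermartingale starting at one. It ever exceeds $4/\delta$ with probability at most $\delta/4$. Take $\lambda=2n\vartheta/\sigma^2$. ∎
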